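# A Multilevel Preconditioned Algorithm for the Rank-Two Relaxation of Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-two relaxation of a binary quadratic program maximizes a positive definite quadratic form over $n$ unit vectors in the plane. When the cost matrix has condition number at most two, which a diagonal shift always achieves, the feasible direction algorithm of Mu and Zhang reaches an $\epsilon$-KKT point in $O(n^3\epsilon^{-2})$ operations. Under the same normalization, we give a randomized algorithm that meets the same stopping test with high probability in $\tilde O(\min\{n^3\epsilon^{-7/5},\,n^{49/16}\epsilon^{-4/3}\})$ operations for all $0<\epsilon\le1$. The cost is $\tilde O(n^3\epsilon^{-4/3})$ when $\epsilon\ge n^{-3/8}$. The output is no worse than the initial point and also satisfies an approximate second-order condition. The bounds count exact real arithmetic and use fast matrix multiplication.

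## 1. Introduction

The problem behind this paper is the binary quadratic program

$$\min\ s^TQs+2r^Ts\quad\text{s.t.}\quad s\in\{-1,1\}^{n-1},\tag{1}$$

with $Q$ real and symmetric. It contains max-cut and is NP-hard. Semidefinite relaxation gives good approximations [1] but needs a matrix variable. Burer, Monteiro, and Zhang [2] restricted that variable to rank two. Mu and Zhang [3] treated the resulting problem by a feasible direction iteration, a form of the generalized power method [4]. They proved that it stops at accuracy $\epsilon$ after $O(n\epsilon^{-2})$ iterations, or $O(n^3\epsilon^{-2})$ operations. Riemannian gradient and block-coordinate methods have the same exponent of $\epsilon$ [5, 6].

General nonconvex methods have better exponents. Cubic regularization [7] attains $3/2$. Carmon et al. [8] attain $5/3$ with gradients alone when the third derivative is Lipschitz, and Zhou [9] showed that this is optimal for deterministic first-order methods. He and Zhang [10] recently attained $4/3$ with Hessians, matching the oracle lower bound of [11]. For the rank-two problem these results give $\tilde O(n^3\epsilon^{-5/3})$ and $\tilde O(n^{1+\omega}\epsilon^{-4/3})$ operations, where $\omega<2.373$ is the matrix multiplication exponent. Reusing Hessians [12, 13] gives intermediate bounds. The exponent $4/3$ thus comes at the price of a factorization, or about $\epsilon^{-1/3}$ matrix-vector products, in every step.

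We remove almost all of that price. Up to logarithms, a step of our algorithm costs on average as much as one matrix-vector product when $\epsilon\ge n^{-3/8}$, and never more than $\min\{\epsilon^{-1/15},n^{1/16}\}$ products (Theorem 8). The main new ingredient is Lemma 3. If the regularized Hessians at two nearby iterates differ substantially on a large subspace, then that subspace contains a vector spread over many coordinates, and this vector yields a large improvement of the objective. Otherwise a low-rank correction repairs the preconditioner.

The other ingredients are borrowed. The Newton phase, and the use of one vector on which two Hessians disagree to obtain descent, follow [10] and the "convex until proven guilty" principle of [8]. Batching low-rank updates is familiar from interior point methods [14]. Our correction combines randomized subspace iteration [15] with deflation [16].

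## 2. The Rank-Two Relaxation for Binary Quadratic Programming

Let $n\ge2$ and $A=\begin{pmatrix}Q&r\\r^T&0\end{pmatrix}$. For $t>0$ with $t\ge\|A\|$, put $C=\frac32I-A/(2t)$. Problem (1) is equivalent to maximizing $s^TCs$ over $\{-1,1\}^n$, and

$$I\preceq C\preceq 2I.\tag{2}$$

Up to scaling, this is the normalization behind the $O(n^3\epsilon^{-2})$ bound of [3]. We assume nothing else about $C$.

Put $N=2n$. A vector $z\in\mathbb R^N$ consists of blocks $z_i\in\mathbb R^2$, and $C$ acts on it as $C\otimes I_2$. We write $|\cdot|$ for the Euclidean norm of a block and $\|\cdot\|$ for Euclidean and operator norms. The relaxation is

$$\max\ f(z)=z^TCz\quad\text{s.t.}\quad|z_i|=1,\quad i=1,\dots,n.\tag{3}$$

The algorithm of [3] replaces $z$ by $z+d(z)$, where $d(z)_i=(Cz)_i/|(Cz)_i|-z_i$, and stops when $\|d(z)\|<\epsilon$. We call a feasible point that passes this test an *$\epsilon$-KKT point*. It is a *second-order $\epsilon$-KKT point* if, in addition, the multipliers $\mu_i=z_i^T(Cz)_i$ satisfy

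$$u^TCu\le\sum_i(\mu_i+\epsilon^{2/3})|u_i|^2\quad\text{whenever }u_i\perp z_i\text{ for all }i.\tag{4}$$

Arithmetic operations, comparisons, square roots, and Gaussian samples have unit cost. The symbol $\tilde O$ hides a fixed power of $\log(n/(\epsilon\alpha))$, where $\alpha$ is the failure probability.

Let $\mathcal W(k)$ be a number of operations sufficient for each of two tasks:

- a matrix product whose three dimensions are at most $N$, one of them being at most $12k$;
- diagonalization by congruence of a symmetric matrix of order at most $\min\{12k,N\}$.

The second task provides orthonormal bases. It also splits a subspace into a part on which a given form is positive definite and a part, of maximal dimension, on which it is nonpositive. With $\delta=1/1000$ we may take

$$\mathcal W(k)=\tilde O(n^2)\ \text{ for }k=O(n^{0.1}),\qquad \mathcal W(k)=O\big(n^{2+\delta}+n^{15/8-\delta}\sqrt k\big)\ \text{ for }k\le N+1.\tag{5}$$

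Indeed, an $n\times n^{0.17}$ by $n^{0.17}\times n$ product costs $\tilde O(n^2)$ [17, 18]. The exponent $\omega(t)$ of an $n\times n^t$ by $n^t\times n$ product is convex [19], with $\omega(0.3)=2$ [20] and $\omega(1)<2.373$ [21]. Hence $\omega(t)\le\max\{2,\,1.873+t/2\}$ on $[0,1]$. Rounding $t$ up to a multiple of $\delta$ gives (5) with a uniform constant. Permuting the three dimensions changes the cost by a constant factor [22], and diagonalization by congruence of order $k$ costs $O(k^{2.373})$ [23].

## 3. The Unconstrained Form of the Rank-Two Relaxation

We work with a smoothed Toland dual [24] of (3), whose higher derivatives are separable. Let $\varphi(t)=\sqrt t$ for $t\ge1/4$. On $[0,1/4]$, let $\varphi$ be the Taylor polynomial of degree four of $\sqrt t$ at $1/4$. In powers of $1-4t$, all nonconstant coefficients of the Taylor series are negative. Therefore $\sqrt t\le\varphi(t)\le1/2$ and $\varphi'(t)\ge1$ on $[0,1/4]$. Define

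$$\Psi(w)=\tfrac12w^TC^{-1}w-\sum_i\varphi(|w_i|^2),\qquad F=\Psi/K,\qquad H=\nabla^2F.$$

The function $w_i\mapsto\varphi(|w_i|^2)$ is $C^4$ and has bounded derivatives of orders two to four. So an absolute constant $K\ge1$ can be chosen such that, at every point, $\|H\|\le1$, $\|D^4F\|\le1$, and

$$|D^3F[u,v,v]|\le\sum_i|u_i||v_i|^2,\qquad|D^4F[u,u,v,v]|\le\sum_i|u_i|^2|v_i|^2.\tag{6}$$

Once $C^{-1}$ is known, each of $F$, $\nabla F$, $H$, and $D^3F[u,v,\cdot]$ costs $O(n^2)$. Given a feasible $z^0$ and $0<\epsilon\le1$, set

$$w^0=Cz^0,\qquad\lambda=\epsilon^{2/3}/(16K).$$

**Lemma 1.** *We have $F(w^0)-\inf F\le3n/2$. If*

$$F(w)\le F(w^0),\qquad\|\nabla F(w)\|\le\lambda^{3/2},\qquad H(w)\succeq-2\lambda I,\tag{7}$$

*then $z_i=w_i/|w_i|$ defines a second-order $\epsilon$-KKT point with $f(z)\ge f(z^0)$.*

*Proof.* The first claim follows from $\Psi(w)\ge\sum_i(|w_i|^2/4-|w_i|-1/2)\ge-3n/2$ and

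$$\Psi(w^0)\le\tfrac12f(z^0)-\sum_i|(Cz^0)_i|\le-\tfrac12f(z^0)<0.$$

By (7), $\|\nabla\Psi(w)\|\le\epsilon/64$ and $\nabla^2\Psi(w)\succeq-\xi I$, where $\xi=\epsilon^{2/3}/8$. If some $|w_i|<1/2$, a unit vector in block $i$ orthogonal to $w_i$ would have curvature at most $1-2\varphi'(|w_i|^2)\le-1$. Hence all $|w_i|\ge1/2$.

It follows that $\nabla\Psi(w)=C^{-1}w-z$, so $\|Cz-w\|\le\epsilon/32$. Thus no $(Cz)_i$ vanishes, $\mu_i\ge|w_i|-\epsilon/32$, and $\|d(z)\|\le4\|Cz-w\|<\epsilon$. Also $\Psi(w)=\frac12w^TC^{-1}w-z^Tw\ge-\frac12f(z)$, which gives $f(z)\ge f(z^0)$.

Finally, $\nabla^2\Psi(w)=C^{-1}-D$, where $D$ is block diagonal with blocks $(I-z_iz_i^T)/|w_i|$. Therefore $D\preceq(1+2\xi)C^{-1}$, or equivalently $D^{1/2}CD^{1/2}\preceq(1+2\xi)I$. For $u$ as in (4), apply this to the vector with blocks $|w_i|^{1/2}u_i$ to obtain

$$\sum_i|w_i||u_i|^2\ge\frac{u^TCu}{1+2\xi}\ge u^TCu-4\xi\|u\|^2.$$

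Since $4\xi+\epsilon/32\le\epsilon^{2/3}$, (4) follows. □

## 4. The Multilevel Preconditioned Algorithm for the Rank-Two Relaxation

Fix $\tau\ge2$ such that $\eta=\tau^2\lambda\le n$, and write $P_x=H(x)+\eta I$. This matrix may be indefinite. For $c,\nu\ge1$, a *$(k,c,\nu)$-preconditioner at $x$* is an invertible matrix $R$ with $\|R\|^2,\|R^{-1}\|^2\le\nu$ such that

$$c^{-1}\|a\|^2\le a^TR^TP_xRa\le c\|a\|^2\tag{8}$$

for all $a$ in some subspace of codimension at most $2(k-1)$. The algorithm need not know this subspace. A move from $y$ to $y'$ is *good* if

$$F(y)-F(y')\ge\tfrac1{3600}\max\{\lambda^2,\ \lambda^{3/2}\|y'-y\|\}.\tag{9}$$

Set $\rho_0=0$ and $k_0=1$. For $\ell\ge1$, set

$$\rho_\ell=n^{\ell\delta}\sqrt\eta,\qquad k_\ell=\min\Big\{N+1,\ \big\lceil640\min\{\rho_\ell^4,\rho_\ell^2\}/\eta^2\big\rceil\Big\}.\tag{10}$$

Let $L$ be the first index with $k_L=N+1$. Since $\eta\le n$, we have $L\le1/\delta$. Put

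$$c_L=\nu_L=1,\qquad c_{\ell-1}=8c_\ell,\qquad\nu_{\ell-1}=\nu_\ell(12c_\ell n\nu_\ell^2/\lambda)^2.$$

Then $c_\ell=O(1)$ and $\log\nu_\ell=O(\log(n/\lambda))$.

Each level $\ell<L$ is initially empty. It holds at most one record $(x,R)$, where $R$ is a $(k_\ell,c_\ell,\nu_\ell)$-preconditioner at an earlier or current iterate $x$. The record is *fresh at $y$* if $\|y-x\|\le\rho_\ell$ and $F(x)-F(y)\le\rho_\ell^4$. Level $L$ holds $(w^0,I)$, for which (8) is vacuous, and always counts as fresh.

**Algorithm.** Start at $y=w^0$ and repeat the following.

1. Find the lowest level $\ell$ whose record is fresh at $y$.
2. If $\ell\ge1$, apply Lemma 4 to this record with $k'=k_{\ell-1}$. Either make the move it returns, or store $y$ and the preconditioner it returns at level $\ell-1$.
3. If $\ell=0$, apply the test of Lemma 5. If it returns a move, make it. Otherwise stop if $\|\nabla F(y)\|\le\lambda^{3/2}$, and make the move of Lemma 6 if not.

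The procedures are specified in the proofs below. Each randomized procedure may fail with a prescribed probability $\alpha'$. Its cost depends only polylogarithmically on $1/\alpha'$, and we will take $1/\alpha'$ polynomial in $n/(\epsilon\alpha)$.

Call a vector $v$ *$k$-flat* if $\|v\|^2=k$ and $\sum_i|v_i|^4\le12k$.

**Lemma 2.** *Given an orthonormal basis of a $k$-dimensional subspace, a $k$-flat vector in it can be found in $\tilde O(nk)$ operations. If $v$ is $k$-flat and $v^TH(w)v\le-\eta k/2$, then the average of the two values $F(w\pm\frac12\sqrt\eta\,v)$ is at most $F(w)-k\eta^2/32$.*

*Proof.* Sum the basis vectors with independent random signs. The variances $\pi_s$ of the $N$ scalar coordinates satisfy $\pi_s\le1$ and $\sum_s\pi_s=k$. Hence $\mathbb E\sum_i|v_i|^4\le2\sum_s3\pi_s^2\le6k$, and each trial succeeds with probability at least $1/2$. By Taylor's formula and (6), the average in the second claim is at most $F(w)-k\eta^2/16+k\eta^2/32$. □

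Lipschitz continuity alone allows the Hessian to change by $\eta$ in about $\rho^2/\eta^2$ directions over a distance $\rho$. The next lemma lets the algorithm work with the smaller number $\rho^4/\eta^2$ when $\rho<1$.

**Lemma 3.** *Suppose that*

$$\|y-x\|\le\rho,\qquad F(x)-F(y)\le\rho^4,\qquad k\eta^2\ge640\min\{\rho^4,\rho^2\}.\tag{11}$$

*Let $v$ be $k$-flat, with $v^T(2P_y-P_x)v\le0$ or $v^T(2P_x-P_y)v\le0$. Then $O(1)$ evaluations of $F$ give a point $y'$ with*

$$\|y'-y\|\le\sqrt{k\eta},\qquad F(y)-F(y')\ge k\eta^2/1152.$$

*In particular, the move to $y'$ is good.*

*Proof.* Put $u=y-x$, $\phi(t)=F(x+tu)$, and $\chi(t)=v^TH(x+tu)v$. The hypothesis on $v$ reads

$$2\chi(1)-\chi(0)\le-\eta k\quad\text{or}\quad2\chi(0)-\chi(1)\le-\eta k.\tag{12}$$

If $\rho>1$, then (6) and (11) give $|\chi'|\le\rho\sqrt{12k}\le\eta k/4$. Either alternative in (12) then implies $\chi(1)\le-\eta k/2$, and Lemma 2 applies at $y$.

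Now let $\rho\le1$. In this case $|\chi''|\le\rho^2\sqrt{12k}\le\eta k/4$. Taking a second difference in (12) gives $\chi(t_*)\le-\eta k/2$, with $t_*=2$ in the first alternative and $t_*=-1$ in the second.

The functional

$$\phi(-1)-9\phi(0)+16\phi(\tfrac12)-9\phi(1)+\phi(2)$$

vanishes on cubics and equals $9$ on $t^4$. It is therefore nine times a fourth divided difference, and so it is at most $9\rho^4/24$. Together with (11), this gives

$$\phi(-1)+\phi(2)+16\phi(\tfrac12)\le18F(y)+10\rho^4\le18F(y)+k\eta^2/64.$$

Replace $\phi(t_*)$ on the left by the average of $F(x+t_*u\pm\frac12\sqrt\eta\,v)$. By Lemma 2 the left side decreases by at least $k\eta^2/32$. After division by $18$, a weighted average of four values of $F$ is at most $F(y)-k\eta^2/1152$. Take the best of the four points. Since $\rho\le k^{1/4}\sqrt\eta/5$, its distance from $y$ is at most $2\rho+\frac12\sqrt{k\eta}\le\sqrt{k\eta}$.

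In both cases (9) follows from $\eta\ge\lambda$. □

**Lemma 4.** *Let $R$ be a $(k,c,\nu)$-preconditioner at $x$, with $c=O(1)$ and $\log\nu=\tilde O(1)$. Suppose that $k>N$ or that (11) holds, and let $1\le k'\le k$. In $\tilde O(\mathcal W(k))$ operations one can find either*

*(i) a good move from $y$ that lowers $F$ by at least $k'\eta^2/1152$, or*

*(ii) a $\big(k',\,8c,\,\nu(12cn\nu^2/\lambda)^2\big)$-preconditioner at $y$.*

*Proof.* Let $E=R^TP_yR$. We apply $E$ to blocks of vectors through its three factors. Put

$$\Gamma=2n\nu\ge\|E\|,\qquad\zeta=\frac{\lambda}{2c\nu},\qquad\theta=\frac{\zeta}{8\Gamma},\qquad\gamma=\frac1{8c^2}.$$

Let $X$ be obtained from $E$ by the increasing affine map that sends $[1/(2c),2c]$ onto $[-1,1]$. Let $V$ be the span of the eigenvectors of $E$ with eigenvalues outside $[1/(4c),4c]$. On $V$ the eigenvalues of $X$ have modulus at least $1+2\gamma$. We write $\Pi$ for orthogonal projections.

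*Step 1: a search subspace.* If $12k\ge N$, let $U=\mathbb R^N$. Otherwise draw a standard Gaussian matrix $\Omega$ of size $N\times6k$, and let $U$ be the column span of $[X^q\Omega,\ X^{q+1}\Omega]$. The power $q=\tilde O(1)$ is chosen below.

Test whether $2P_y-P_x$ or $2P_x-P_y$ is nonpositive on a $k$-dimensional subspace of $RU$. If so, then $k\le N$, and Lemmas 2 and 3 give (i). We claim that otherwise

$$\|\Pi_{U^\perp}\Pi_V\|\le\theta.\tag{13}$$

This is trivial when $U=\mathbb R^N$. In the other case, order the eigenvalues of $X$ by decreasing modulus. In the corresponding eigenbasis write $X=\operatorname{diag}(X_1,X_2)$ and $\Omega=(\Omega_1;\Omega_2)$, where $X_1$ and $\Omega_1$ have order $6k$. The distance of a row of $\Omega_1$ from the span of the other rows is the modulus of a standard Gaussian. Hence $\|\Omega_2\Omega_1^{-1}\|\le\Theta=(N/\alpha')^{O(1)}$ with the required probability. The range $\mathcal Y$ of $X^q\Omega$ consists of the vectors

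$$a(t)=(X_1^qt;\ X_2^q\Omega_2\Omega_1^{-1}t),\qquad t\in\mathbb R^{6k}.$$

Choose $q$ so that $2\gamma(1+\gamma)^{2q}>\Theta^2$ and $\Theta\big((1+\gamma)/(1+2\gamma)\big)^q\le\theta$.

Suppose first that all eigenvalues of $X_1$ have modulus at least $1+\gamma$. Since $(s^2-1)s^{2q}\ge-1$ for all real $s$, we get

$$a(t)^T(X^2-I)a(t)\ge\big(2\gamma(1+\gamma)^{2q}-\Theta^2\big)\|t\|^2>0\qquad(t\ne0).$$

The compression of $X$ to $U$ agrees with $X$ on $\mathcal Y$, so it has at least $6k$ eigenvalues outside $[-1,1]$. At least $3k$ of them lie on one side. Thus $U$ has a subspace of dimension $3k$ on which either $E\succ2cI$ or $E\prec I/(2c)$. Its intersection with the subspace in (8) has dimension at least $k$. On the image of this intersection under $R$, either $P_y\succ2P_x$ or $2P_y\prec P_x$. The test would then have succeeded.

So some eigenvalue of $X_1$ has modulus below $1+\gamma$. Then $\|X_2\|<1+\gamma$, and $V$ lies in the first block. Given $a\in V$, choose $t\in V$ with $X_1^qt=a$. Then $\|a(t)-a\|\le\theta\|a\|$, which proves (13).

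*Step 2: negative curvature.* Split $U=U_+\oplus U_-$ so that $E-\zeta I$ is positive definite on $U_+$ and nonpositive on $U_-$. Put $j=\dim U_-$. For $v\in RU_-$ we have $v^TP_yv\le\zeta\nu\|v\|^2\le\eta\|v\|^2/2$, so $v^TH(y)v\le-\eta\|v\|^2/2$. If $j\ge k'$, Lemma 2 applied to a $k'$-dimensional subspace gives (i). Assume from now on that $j<k'$.

Let $V_-\subseteq V$ be the span of the eigenvectors of $E$ with eigenvalues below $\zeta/2$. For a unit vector $a\in V_-$ and $a'=\Pi_Ua$, (13) gives

$$a'^T(E-\zeta I)a'\le-\zeta/2+2\theta(\Gamma+\zeta)<0.$$

Thus $\Pi_U$ is injective on $V_-$, and its image meets $U_+$ only in zero. Hence $\dim V_-\le j$.

*Step 3: the correction.* Let the columns of $Y$ be an orthonormal basis of $U_+$. Put $G=Y^TEY\succ\zeta I$, and compute $B$ with $B^TGB=I$. We return $RZ$, where

$$Z=I+Y(BY^T-G^{-1}Y^TE),$$

with $Z=I$ if $U_+=\{0\}$. Relative to $U_+\oplus U_+^\perp$,

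$$Z=\begin{pmatrix}B&-G^{-1}E_{12}\\0&I\end{pmatrix},\qquad Z^{-1}=\begin{pmatrix}B^{-1}&B^TE_{12}\\0&I\end{pmatrix},\qquad Z^TEZ=\begin{pmatrix}I&0\\0&\Sigma\end{pmatrix},$$

where $\Sigma=E_{22}-E_{12}^TG^{-1}E_{12}$. Both $\|Z\|$ and $\|Z^{-1}\|$ are at most $3\Gamma/\zeta=12cn\nu^2/\lambda$.

Let $S=\{a\in U^\perp:Za\perp V_-\}$, and take $a\in S$. By (13), $\|\Pi_Va\|\le\theta\|a\|$, so

$$a^T\Sigma a\le a^TEa\le(4c+\Gamma\theta^2)\|a\|^2\le8c\|a\|^2.$$

For the lower bound put $\tilde a=Za$. Since $\tilde a-a\in U$, (13) gives $\|a\|=\|\Pi_{U^\perp}\tilde a\|\le\|\Pi_{V^\perp}\tilde a\|+\theta\|\Pi_V\tilde a\|$. Using $\tilde a\perp V_-$ and $\zeta/2\ge\theta^2/(4c)$, we obtain

$$a^T\Sigma a=\tilde a^TE\tilde a\ge\frac{\|\Pi_{V^\perp}\tilde a\|^2}{4c}+\frac\zeta2\|\Pi_V\tilde a\|^2\ge\frac{\|a\|^2}{8c}.$$

So $RZ$ satisfies (8) at $y$, with constant $8c$, on $U_+\oplus S$. This subspace has codimension at most $2j\le2(k'-1)$, which proves (ii).

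The spaces $V$, $V_-$, and $S$ are used only in the analysis. The computation consists of $\tilde O(1)$ tasks of cost at most $O(\mathcal W(k))$. □

The next lemma is the usual Chebyshev method with a random start; compare [25].

**Lemma 5.** *Let $R$ be a $(1,c,\nu)$-preconditioner at $y$, with $c=O(1)$, and write $H=H(y)$. In $\tilde O(n^2\tau)$ operations one can either find a good move or conclude that $H\succeq-2\lambda I$. In the second case there is a symmetric matrix $M$ with*

$$M\succeq\lambda I,\qquad H\preceq M\preceq H+5\lambda I,\tag{14}$$

*whose inverse can be applied to a vector in $\tilde O(n^2\tau)$ operations.*

*Proof.* Put $X=I-c^{-1}R^T(H+\lambda I)R\succeq0$ and $\gamma=(c\tau)^{-2}$. Suppose that $H$ has an eigenvector $v=Ra$ with eigenvalue below $-2\lambda$. By (8), $\|a\|^2\le c\eta\|v\|^2$, so $a^TXa\ge(1+\gamma)\|a\|^2$.

Let $b=p_q(X)\xi$, where $p_q$ is the Chebyshev polynomial of degree $q$ and $\xi$ is a standard Gaussian vector. If $\xi_1$ is the component of $\xi$ along a top eigenvector of $X$, then

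$$b^T(X-I)b\ge\gamma\,p_q(1+\gamma)^2\xi_1^2-\|\xi\|^2.$$

Since $p_q(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^q$, this is positive with the required probability for some $q=\tilde O(\tau)$. We therefore report $H\succeq-2\lambda I$ if $b^T(X-I)b\le0$. Otherwise $v=Rb/\|Rb\|$ satisfies $v^THv<-\lambda$. One of the points $y\pm\sqrt\lambda\,v$ then lowers $F$ by at least $\lambda^2/2-\lambda^2/24$, and the move is good.

If $H\succeq-2\lambda I$, then $P=H+4\lambda I$ satisfies $2\lambda I\preceq P\preceq P_y\preceq\tau^2P$. So the spectrum of $R^TPR$ lies in $[1/(c\tau^2),c]$. Chebyshev iteration applies a polynomial $\pi$ of degree $\tilde O(\tau)$ with $|t\pi(t)-1|\le\lambda/10$ on this interval. Define $M^{-1}=R\,\pi(R^TPR)R^T$. Then $\|M-P\|\le\lambda\|P\|/9\le\lambda$, which gives (14). □

The following is a variant of the Newton phase of [10]. We prove it in the form needed here.

**Lemma 6.** *Let $M$ satisfy (14). With $\tilde O(1)$ applications of $M^{-1}$ and $\tilde O(n^2)$ further operations, one can find either a good move or a "finishing" move $y\to y'$, meaning that*

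$$\|y'-y\|\le\sqrt\lambda,\qquad F(y')\le F(y),\qquad\|\nabla F(y')\|\le\lambda^{3/2}.$$

*Proof.* Write $g=\nabla F(y)$, $T=D^3F(y)$, and $\|u\|_M^2=u^TMu$. By (14),

$$F(y+u)-F(y)\le g^Tu+\tfrac12\|u\|_M^2+\tfrac16T[u,u,u]+\frac{\|u\|_M^4}{24\lambda^2}.\tag{15}$$

Call a triple of nonzero vectors *steep* if $|T[a_1,a_2,a_3]|\ge\frac6\lambda\prod_i\|a_i\|_M$.

A steep triple gives a good move. Scale it so that each $\|a_i\|_M=\lambda/3$ and $T[a_1,a_2,a_3]\le-2\lambda^2/9$. Average (15) over the four vectors $u=\sum_i\sigma_ia_i$ with $\sigma_i=\pm1$ and $\sigma_1\sigma_2\sigma_3=1$. The result is at most $(\frac16-\frac29+\frac1{24})\lambda^2=-\lambda^2/72$, and each of the four vectors has $\|u\|\le\sqrt\lambda$. We may therefore stop as soon as a steep triple appears.

Put $\beta=\lambda/30$ and iterate

$$u_0=0,\qquad u_{j+1}=-M^{-1}\big(g+\tfrac12T[u_j,u_j,\cdot]\big),\qquad e_j=u_j-u_{j-1}.$$

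The vectors $Mu_j$ are known, so all $M$-norms below can be computed.

If $\|u_1\|_M>\beta$, let $u=\beta u_1/\|u_1\|_M$. Unless $(u,u,u)$ is steep, (15) gives $F(y+u)-F(y)\le-\beta^2/4$, and the move is good.

Now let $\|u_1\|_M\le\beta$. With $\bar u_j=(u_j+u_{j-1})/2$ we have

$$\|e_{j+1}\|_M^2=-T[\bar u_j,e_j,e_{j+1}].$$

At the first $j$, if any, with $\|e_{j+1}\|_M>\frac13\|e_j\|_M$, the earlier contractions give $\|\bar u_j\|_M\le3\beta/2=\lambda/20$. Hence $(\bar u_j,e_j,e_{j+1})$ is steep.

Otherwise continue to the least $m\ge2$ with $3^{-m}\le\sqrt\lambda$, and put $u=u_m$ and $e=e_{m+1}$. Then

$$\tfrac12\|e_1\|_M\le\|u\|_M\le\lambda/20,\qquad\|e\|_M\le3^{-m}\|e_1\|_M\le\tfrac29\|u\|_M,$$

and $g+\frac12T[u,u,\cdot]=-Mu-Me$. Unless $(u,u,u)$ is steep, substituting this identity in (15) gives

$$F(y+u)-F(y)\le\big(-\tfrac12+\tfrac29+\tfrac1{10}+\tfrac1{9600}\big)\|u\|_M^2\le0.$$

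Finally, $\|u\|\le\sqrt\lambda/20$ and $\|M\|\le6$, so

$$\|\nabla F(y+u)\|\le\|Me\|+5\lambda\|u\|+\|u\|^3/6\le\lambda^{3/2}.$$

Thus the move to $y+u$ is finishing. □

**Lemma 7.** *If no randomized procedure fails, the algorithm stops at a point satisfying (7) after $O(n/\lambda^2)$ passes. Its cost is*

$$\tilde O\left(n^3+\frac n{\lambda^2}\Big[n^2\tau+\mathcal W(k_1)+\sum_{\ell=2}^L\frac{\mathcal W(k_\ell)}{\tau\,n^{(\ell-1)\delta}}\Big]\right).\tag{16}$$

*Proof.* No move increases $F$. By Lemma 1 and (9), there are $O(n/\lambda^2)$ good moves, of total length $O(n/\lambda^{3/2})$. Lemma 6 is not invoked at a point reached by a finishing move, so two finishing moves are never consecutive. Both bounds therefore hold for all moves together.

A pass with $\ell=0$ moves or stops. A pass with $\ell=1$ moves or is followed by a pass with $\ell=0$. So there are $O(n/\lambda^2)$ passes of these two kinds, with costs $\tilde O(n^2\tau)$ and $\tilde O(\mathcal W(k_1))$, respectively.

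Now fix $\ell\ge2$ and put $\rho=\rho_{\ell-1}$. Since $\rho\ge\sqrt\lambda$ and $\lambda\le1$, we have $\min\{\rho^4,\rho^2\}\ge\rho\lambda^{3/2}$. A pass at level $\ell$ has one of two outcomes.

- It makes a move. By (10) and Lemma 4, this lowers $F$ by at least a constant times $\rho\lambda^{3/2}$.
- It writes a record at level $\ell-1$. Except the first time, the previous record was not fresh. Since that record was written, the iterates have travelled more than $\rho$, or $F$ has dropped by more than $\rho^4\ge\rho\lambda^{3/2}$.

The number of passes at level $\ell$ is therefore

$$O\Big(1+\frac n{\rho\lambda^{3/2}}\Big)=O\Big(1+\frac n{\lambda^2\tau\,n^{(\ell-1)\delta}}\Big).$$

Each costs $\tilde O(\mathcal W(k_\ell))$. The term $n^3$ in (16) covers the additive constants and the inversion of $C$. The stopping rule and Lemma 5 give (7). □

We can now derive the complexity of the method.

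**Theorem 8.** *Let $C$ satisfy (2), let $z^0$ be feasible for (3), and let $0<\epsilon\le1$ and $0<\alpha<1$. For a suitable $\tau$, with probability at least $1-\alpha$ the algorithm yields a second-order $\epsilon$-KKT point $z$ with $f(z)\ge f(z^0)$ in*

$$\begin{cases}\tilde O(n^3\epsilon^{-4/3}),&\epsilon\ge n^{-3/8},\\[2pt]\tilde O(n^{71/24}\epsilon^{-13/9}),&n^{-15/16}\le\epsilon\le n^{-3/8},\\[2pt]\tilde O(n^{49/16}\epsilon^{-4/3}),&\epsilon\le n^{-15/16}\end{cases}$$

*operations of the model in Section 2. In all cases the cost is $\tilde O(\min\{n^3\epsilon^{-7/5},\,n^{49/16}\epsilon^{-4/3}\})$.*

*Proof.* Before the first failure there are $O(n/\lambda^2)$ passes. Taking $\alpha'$ to be a small constant times $\alpha\lambda^2/n$ makes the total failure probability at most $\alpha$. Correctness then follows from Lemmas 1 and 7.

By (10), $k_\ell=O(\min\{n,n^{4\ell\delta}\})=O(n^{1/2+2\ell\delta})$, and also $k_\ell=O(1+n^{2\ell\delta}/\eta)$. Hence

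$$\sqrt{k_\ell}=O\big(1+n^{\ell\delta}\min\{n^{1/4},\eta^{-1/2}\}\big).$$

Since $k_1=O(n^{4\delta})$, the first bound in (5) gives $\mathcal W(k_1)=\tilde O(n^2)$. Using the second bound in (5) for $\ell\ge2$ turns (16) into

$$\tilde O\left(n^3\epsilon^{-4/3}\Big[\tau+\min\Big\{\frac{n^{1/8}}\tau,\ \frac{\epsilon^{-1/3}}{n^{1/8}\tau^2}\Big\}\Big]\right).$$

Choose

$$\tau=2\min\big\{n^{1/16},\ \max\{1,\ n^{-1/24}\epsilon^{-1/9}\}\big\}.$$

Then $\eta\le n$ and the bracket is $O(\tau)$, which gives the three cases.

It remains to check that $\tau\le2\epsilon^{-1/15}$. If $\epsilon\le n^{-15/16}$, then $n^{1/16}\le\epsilon^{-1/15}$. Otherwise $n^{-1/24}\epsilon^{-1/9}\le\epsilon^{2/45-1/9}=\epsilon^{-1/15}$. □

## 5. Comparison Results

Our comparison is theoretical; we report no experiments. In Table 1 the general methods are applied to the function $F$ of Section 3, so they also benefit from its dimension-free derivative bounds. A gradient is charged $O(n^2)$ operations and a factorization about $n^{2.37}$. For [13], the number of Hessian evaluations is chosen to minimize the total.

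**Table 1.** Operations needed for an $\epsilon$-KKT point of a dense instance satisfying (2), up to logarithmic factors.

| Method | Operations |
|---|---|
| Feasible direction algorithm [3] | $n^3\epsilon^{-2}$ |
| Accelerated gradient [8], Newton-CG [10] | $n^3\epsilon^{-5/3}$ |
| Acceleration with reused Hessians [13] | $n^{3.12}\epsilon^{-3/2}$ |
| Proximal point Newton [10] | $n^{3.37}\epsilon^{-4/3}$ |
| Theorem 8, all $\epsilon\le1$ | $\min\{n^3\epsilon^{-7/5},\ n^{3.0625}\epsilon^{-4/3}\}$ |
| Theorem 8, $n^{-3/8}\le\epsilon\le1$ | $n^3\epsilon^{-4/3}$ |

For every fixed $t>0$ and all $\epsilon\le n^{-t}$, the new bound is smaller than each earlier entry by a polynomial factor. There is no gain for constant $\epsilon$, and gradient methods may be cheaper when $C$ is sparse.

Part of the gain survives without fast multiplication. Classical arithmetic gives $\mathcal W(k)=O(n^2k)$, and (10) gives $k_\ell=O(n^{3/4+\ell\delta})$ and $k_1=O(n^{4\delta})$. With $\tau=2n^{3/8}$, the bound (16) becomes $\tilde O(n^{3.376}\epsilon^{-4/3})$. One classical factorization per step would cost $\tilde O(n^4\epsilon^{-4/3})$.

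## 6. Conclusion

For cost matrices satisfying (2), the $O(n^3\epsilon^{-2})$ bound for the rank-two relaxation can be lowered to $\tilde O(n^3\epsilon^{-7/5})$ by a randomized algorithm in exact arithmetic, with a second-order guarantee added. The bound $\tilde O(n^3\epsilon^{-4/3})$ is attained for $\epsilon\ge n^{-3/8}$, and within a factor $n^{1/16}$ for all smaller $\epsilon$. We do not know whether that factor can be removed. The hidden constants are very large, and we have not analyzed numerical stability.
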